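# Second-Order Limits to Estimation in Convolution Skew-$t$ Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the Fisher information bound can be approached in the convolution skew-$t$ (CST) model. We assume iid sampling, at least two latent subvectors of known dimensions, a compact identified parameter set, and a smallest tail index $\nu_*\in(2,4)$. For every coordinate whose efficient estimate is asymptotically correlated with that of a heaviest-tailed latent subspace, the local minimax mean squared error exceeds the information bound by a relative amount of exact order $T^{1-\nu_*/2}$. We obtain the constant as an integral of the Fisher information lost under Gaussian smoothing. Posterior means attain this constant. Maximum likelihood has a strictly larger one, although the likelihood is smooth and the information is finite. In a two-source example, we also show that the sample size needed to approach the bound grows at least exponentially in $1/(\nu_*-2)$.

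## 1 Introduction

Tail indices fitted to financial data often lie between two and four. Variances then exist, and likelihood estimators usually obey a central limit theorem. A variance can nevertheless be finite while much of it comes from events too rare to appear in the sample. When Fisher information is proportional to such a variance, it promises more precision than the sample can deliver.

The convolution-$t$ model of Hansen and Tong (2024) has this feature, as does its asymmetric extension by Chen, Hansen and Tong (2026), henceforth CHT. Their convolution skew-$t$ (CST) model can be written

$$
Y=\mu+\Xi U,\qquad U=(U_1',\ldots,U_K')', \tag{1}
$$

where the $U_k$ are independent skew-$t$ vectors (Azzalini and Capitanio, 2003) with tail indices $\nu_k$. CHT compute the Fisher information $\mathcal I$. When every $\nu_k>2$ and $\mathcal I$ is nonsingular, they prove that the maximum likelihood estimator (MLE) is asymptotically normal with covariance $\mathcal I^{-1}/T$. Their simulations support this approximation in a design with $\nu_*=\min_k\nu_k=4$. In their two baseline empirical CST fits, however, the smallest indices are 2.33 and 2.09. We ask how close any estimator can come to $\mathcal I^{-1}/T$ when $2<\nu_*<4$.

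Classical higher-order theory gives a relative error of order $1/T$ and finds the bias-adjusted MLE optimal to that order (Rao, 1961; Ghosh and Subramanyam, 1974; Efron, 1975). Levit (1980) develops a minimax version, and Dalalyan, Golubev and Tsybakov (2006) treat a semiparametric problem. The classical parametric expansions involve fourth moments of the score, which are infinite here. The MLE is known to lose higher-order optimality when the density is not smooth, as in the double exponential location model (Fisher, 1934; Akahira and Takeuchi, 1995). CST densities are positive and analytic, so the loss found below has a different source.

A CST loading acts like the coefficient in a regression of one subvector on another. The closest finite-variance result we know is that of Mourtada (2022), who expresses the exact minimax risk of random-design regression through the expected inverse sample covariance matrix. With Gaussian errors, least squares attains that risk, so the MLE stays optimal. Under infinite variance, faster-than-$\sqrt T$ estimation is studied by Davis, Knight and Liu (1992), Shereshevski, Yeredor and Messer (2001), and Davis and Ng (2023). Our argument borrows the likelihood-ratio approach of Ibragimov and Has'minskii (1981). It also uses the principle, familiar for sums, that one large term produces the leading error of a normal approximation (Hall, 1982).

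We obtain three results. First, under the parameter-space assumption of CHT, with $K\ge2$ and $2<\nu_*<4$, we find the local minimax mean squared error to second order. The correction is an explicit constant times $T^{1-\nu_*/2}$, and we identify exactly the directions in which the constant is positive. All location, loading, skewness and tail parameters are unknown. We also show that the nonsingularity of $\mathcal I$, which CHT assume, always holds.

Second, under the same conditions, the posterior mean for any fixed smooth positive prior attains the minimax constant. The MLE is strictly worse in every direction in which that constant is positive. It needs of order $T^{2-\nu_*/2}$ additional observations to match the posterior mean.

Third, we give a finite-sample lower bound for two symmetric scalar sources. If one index $\nu$ approaches two with $(\nu-2)\log T\to\gamma$, every estimator has local worst-case risk at least $(1-e^{-\gamma/2})^{-1}$ times the information bound in the limit.

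Section 2 sets up the model and an auxiliary experiment. Section 3 states the second-order theory, Section 4 treats the two-source example, and Section 5 concludes. The appendices contain the proofs.

## 2 The model and its extreme observations

### 2.1 Parameters and estimators

In (1), $U_k\in\mathbb R^{n_k}$ has density

$$
f_k(u)=2\,t_{n_k}(u;\nu_k)\,F_{\nu_k+n_k}\!\left(\alpha_k'u\sqrt{\frac{\nu_k+n_k}{\nu_k+\|u\|^2}}\right), \tag{2}
$$

where $t_d(\cdot\,;\nu)$ is the standard $d$-variate Student density and $F_\nu$ is the univariate Student distribution function. Put $n=\sum_kn_k$, and let the $n\times n_k$ matrix $E_k$ select subvector $k$. The diagonal blocks $\Xi_{kk}=E_k'\Xi E_k$ are normalized to be symmetric positive definite.

Let $\theta\in\mathbb R^p$ be any smooth system of coordinates for the normalized parameter $(\mu,\Xi,\{\alpha_k,\nu_k\})$. By Theorem 5 of CHT, their mean–covariance parameterization is one such system.

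**Assumption 1 (Parameter space).** The dimensions $n_1,\ldots,n_K$ are known and $K\ge2$. The set $\Theta$ is compact and $\theta_0$ is an interior point. On $\Theta$, the matrix $\Xi$ is nonsingular and normalized, every $\nu_k$ lies in $(2,\infty)$, and the labels $(\nu_k,\|\alpha_k\|)$ of equal-dimensional subvectors range over disjoint sets.

Apart from $K\ge2$, this is Assumption 2 of CHT written for the representation (1). Let $\ell(y;\theta)$ be the log density. We use two of their results. Distinct points of $\Theta$ give distinct distributions (their Theorem 2), and at interior points (their Proposition 6)

$$
\mathbb E_\theta\nabla\ell=0,\qquad \mathcal I(\theta):=\mathbb E_\theta(\nabla\ell\,\nabla\ell')=-\mathbb E_\theta\nabla^2\ell .
$$

**Lemma 1 (Nonsingular information).** *Under Assumption 1, $\mathcal I=\mathcal I(\theta_0)$ is positive definite.*

With the tail indices evaluated at $\theta_0$, put

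$$
\nu_*=\min_k\nu_k,\qquad \mathcal M=\{l:\nu_l=\nu_*\},\qquad \varepsilon_T=T^{1-\nu_*/2}.
$$

For $2<\nu_*<4$, we have $T^{-1}\ll\varepsilon_T\ll1$.

Given iid observations $Y_1,\ldots,Y_T$, let $\widehat\theta_T$ be any measurable maximizer of the likelihood over $\Theta$. Let $\widetilde\theta_T$ be the posterior mean under a prior density proportional to $\exp\{\varpi_T(\theta)\}$ on $\Theta$. We call the priors *diffuse* if $\varpi_T\in C^2(\mathbb R^p)$ and

$$
\|\nabla\varpi_T\|\le CT^{a},\qquad \|\nabla^2\varpi_T\|\le CT^{2a}\qquad\text{for some }0\le a<1-\nu_*/4. \tag{3}
$$

The uniform prior is diffuse. So is any fixed prior whose density is positive and $C^2$ on a neighborhood of $\Theta$.

### 2.2 A Gaussian experiment with one extreme observation

With probability of order $\varepsilon_T$, the sample contains an observation with $U_l=\sqrt T z$ for some $l\in\mathcal M$ and some $z$ of order one. A parameter change $h/\sqrt T$ then shifts the other latent coordinates of that observation by an amount of order one.

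To describe the shift, evaluate all quantities at $\theta_0$. Let $U_{-l}=E_{-l}'U$ collect the other subvectors. Denote its density by $f_{-l}$, its score by $g_{-l}=\nabla\log f_{-l}$, and its location information by $J_l=\mathbb E(g_{-l}g_{-l}')$. Let $\dot\Xi[h]$ be the derivative of $\Xi$ in direction $h$. The shift is

$$
B_l(z)h=E_{-l}'\,\Xi^{-1}\dot\Xi[h]\,E_lz . \tag{4}
$$

The value $z$ arrives with intensity

$$
\lambda_l(z)=\lim_{r\to\infty}r^{\nu_*+n_l}f_l(rz)
=\frac{2\kappa_{\nu_*,n_l}}{\|z\|^{\nu_*+n_l}}\,F_{\nu_*+n_l}\!\left(\sqrt{\nu_*+n_l}\,\frac{\alpha_l'z}{\|z\|}\right),
$$

where $\kappa_{\nu,d}=\nu^{\nu/2}\Gamma\{(\nu+d)/2\}/\{\pi^{d/2}\Gamma(\nu/2)\}$.

Fix $(l,z)$, write $B=B_l(z)$, and let $Z\sim N(0,\mathcal I^{-1})$ be independent of $U_{-l}$. The ordinary observations and the extreme one together give the limiting log likelihood

$$
L_\infty(h)=h'\mathcal IZ-\tfrac12h'\mathcal Ih+\log\frac{f_{-l}(U_{-l}-Bh)}{f_{-l}(U_{-l})}. \tag{5}
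$$

The residual $w=U_{-l}-BZ$ is a Gaussian smoothing of $U_{-l}$. Let $\bar f$ be its density and $\bar J_l(z)$ its location information. Define

$$
\phi(w)=\max_{k\in\mathbb R^p}\{\log f_{-l}(w-Bk)-\tfrac12k'\mathcal Ik\},\qquad
\psi=\log\bar f-\phi,\qquad
\Psi_l(z)=\mathbb E\{\nabla\psi(w)\nabla\psi(w)'\}.
$$

**Lemma 2 (Risks given one extreme observation).** *The function $\psi$ is Lipschitz, and $L_\infty$ has a unique maximizer $\widehat h$ almost surely. If $\widetilde h$ is the mean of the density proportional to $e^{L_\infty}$, then*

$$
\mathbb E\widetilde h\widetilde h'=\mathcal I^{-1}-\mathcal I^{-1}B'\bar J_l(z)B\,\mathcal I^{-1},\qquad
\mathbb E\widehat h\widehat h'=\mathbb E\widetilde h\widetilde h'+\mathcal I^{-1}B'\Psi_l(z)B\,\mathcal I^{-1}.
$$

Here $\widetilde h$ is the error of the Pitman estimator, and the first formula is a version of the identity of Brown (1971). Fisher information credits the extreme observation with $B'J_lB$, whereas the reduction in risk reflects only $B'\bar J_l(z)B$. Maximum likelihood loses a further $B'\Psi_l(z)B$. Integrating the two losses gives

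$$
\Delta=\sum_{l\in\mathcal M}\int B_l(z)'\{J_l-\bar J_l(z)\}B_l(z)\,\lambda_l(z)\,dz,\qquad
\Upsilon=\sum_{l\in\mathcal M}\int B_l(z)'\Psi_l(z)B_l(z)\,\lambda_l(z)\,dz. \tag{6}
$$

## 3 Second-order theory

### 3.1 Risk expansions and the minimax bound

**Theorem 1 (Risk expansions).** *Suppose that Assumption 1 holds, $2<\nu_*<4$, and the priors are diffuse. Then $\Delta$ and $\Upsilon$ are finite. If $r_T\log T\to0$, then uniformly over $\|\theta-\theta_0\|\le r_T$,*

$$
T\,\mathbb E_\theta(\widetilde\theta_T-\theta)(\widetilde\theta_T-\theta)'=\mathcal I(\theta)^{-1}+\varepsilon_T\,\mathcal I^{-1}\Delta\,\mathcal I^{-1}+o(\varepsilon_T), \tag{7}
$$

$$
T\,\mathbb E_\theta(\widehat\theta_T-\theta)(\widehat\theta_T-\theta)'=\mathcal I(\theta)^{-1}+\varepsilon_T\,\mathcal I^{-1}(\Delta+\Upsilon)\mathcal I^{-1}+o(\varepsilon_T), \tag{8}
$$

*and both estimators have bias $o\{(\varepsilon_T/T)^{1/2}\}$.*

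The proof conditions on the number of observations larger than $\delta\sqrt T$. Samples with none admit a smooth expansion with reduced information. Samples with exactly one are described by (5), and the others are negligible.

Theorem 1 allows the prior to concentrate polynomially fast. Since a posterior mean minimizes Bayes risk, (7) yields a bound for all estimators.

**Theorem 2 (Exact second-order minimax risk).** *Suppose that Assumption 1 holds and $2<\nu_*<4$. For every $c\in\mathbb R^p$ and $0<a<1-\nu_*/4$,*

$$
\lim_{T\to\infty}\frac1{\varepsilon_T}\inf_{\check\theta_T}\ \sup_{\|\theta-\theta_0\|\le T^{-a}}
\Big[T\,\mathbb E_\theta\{c'(\check\theta_T-\theta)\}^2-c'\mathcal I(\theta)^{-1}c\Big]
=c'\mathcal I^{-1}\Delta\,\mathcal I^{-1}c,
$$

*where the infimum is over all estimators. The posterior mean under the uniform prior on $\Theta$ attains the limit.*

The lower bound applies to biased estimators and to estimators that know $\theta_0$. The attaining estimator uses neither $\theta_0$ nor $\nu_*$.

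### 3.2 The deficiency of maximum likelihood

Let $\mathcal N=\{h:B_l(z)h=0\text{ for all }l\in\mathcal M\text{ and all }z\}$. By (4), these are the directions that leave every heaviest-tailed latent subspace $\operatorname{col}(\Xi E_l)$ fixed to first order.

**Proposition 1 (Directions with positive loss).** *Under Assumption 1 with $2<\nu_*<4$, the matrices $\Delta$ and $\Upsilon$ are positive semidefinite and $\ker\Delta=\ker\Upsilon=\mathcal N$. Their common rank is $\sum_{l\in\mathcal M}n_l(n-n_l)>0$.*

Both losses are therefore positive exactly when $\mathcal I^{-1}c\notin\mathcal N$. This condition says that the efficient estimate of $c'\theta$ is asymptotically correlated with that of a heaviest-tailed subspace. For such $c$, equating (7) and (8) at $\theta_0$ shows that the MLE needs

$$
\frac{c'\mathcal I^{-1}\Upsilon\,\mathcal I^{-1}c}{c'\mathcal I^{-1}c}\;T^{2-\nu_*/2}\,\{1+o(1)\}
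$$

additional observations to match the posterior mean. Its deficiency in the sense of Hodges and Lehmann (1970) is infinite.

*Remark 1 (Bias correction).* Consider $\widehat\theta_T+d_T(\widehat\theta_T)$, where the supremum norm and Lipschitz constant of $d_T$ are $o\{(\varepsilon_T/T)^{1/2}\}$. Expanding the square and using the bias bound in Theorem 1 shows that (8) is unchanged. In particular, smooth corrections of order $1/T$ do not remove $\Upsilon$.

*Remark 2 (Normal approximation).* The 2-Wasserstein distance between two laws is at least the difference of their root second moments. If $\mathcal I^{-1}c\notin\mathcal N$, no estimator of $c'\theta$ can therefore approach the efficient normal limit in this distance at rate $o(\varepsilon_T)$, uniformly over the neighborhoods in Theorem 2. For $\nu_*<3$, this excludes the usual rate $T^{-1/2}$.

## 4 Two sources near the finite-variance boundary

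Take $n_1=n_2=1$ and true values

$$
\mu=0,\qquad \alpha_1=\alpha_2=0,\qquad \Xi=\begin{pmatrix}1&\beta\\0&1\end{pmatrix},\qquad 2<\nu_2=\nu<\nu_1 . \tag{9}
$$

The target $\beta=\Xi_{12}/\Xi_{22}$ is the relative exposure to the heavier source. It has the same value in the mean–covariance parameterization. Put $j_k=(\nu_k+1)/(\nu_k+3)$ and $\sigma_k^2=\nu_k/(\nu_k-2)$, the location information and variance of $U_k$.

**Proposition 2 (The constant for two sources).** *At (9), with all CST parameters unknown, the information bound for $\beta$ is $v/T$, where $v=\{j_1\sigma_2^2-(j_2\sigma_1^2)^{-1}\}^{-1}$. If $\nu<4$, the limit in Theorem 2 for $\beta$ equals $vD$, where*

$$
D=\kappa_{\nu,1}\,v^{\nu/2}\int_0^\infty\frac{j_1-J(U_1+\sqrt s\,\xi)}{s^{\nu/2}}\,ds
\ \ge\ \frac{\sqrt\pi\,(\nu-2)^{\nu/2}\,\Gamma\{(\nu+1)/2\}}{\Gamma(\nu/2)\sin\{\pi(\nu-2)/2\}}. \tag{10}
$$

*Here $\xi$ is an independent standard normal variable and $J(\cdot)$ denotes location information.*

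The right side of (10) equals 2 at $\nu=3$ and tends to 1 as $\nu\downarrow2$. The constant thus stays away from zero while the rate $\varepsilon_T$ becomes arbitrarily slow. Theorem 2 holds for fixed $\nu$, so this limit needs a separate bound.

**Theorem 3 (Lower bound near the boundary).** *In the model (9), every estimator $\check\beta$ satisfies, for all $T\ge1$ and $r,R>0$,*

$$
\sup_{|\beta|\le r}T\,\mathbb E_\beta(\check\beta-\beta)^2\ \ge\
\frac{1-T\Pr(|U_2|>R)}{j_1\,\mathbb E(U_2^2\mid|U_2|\le R)+\pi^2/(Tr^2)}. \tag{11}
$$

*This holds even if all other parameters are known. If $\nu_1$ is fixed and $\nu=\nu_T>2$ satisfies $(\nu_T-2)\log T\to\gamma\in[0,\infty)$, then*

$$
\liminf_{T\to\infty}\ \inf_{\check\beta}\ \sup_{|\beta|\le T^{-1/2}}\frac{T\,\mathbb E_\beta(\check\beta-\beta)^2}{v}\ \ge\ \frac1{1-e^{-\gamma/2}}, \tag{12}
$$

*with the right side read as $\infty$ when $\gamma=0$.*

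To come within a factor $1+\eta$ of the information bound along such a sequence, one needs $\gamma\ge2\log(1+1/\eta)$. The required sample size is at least exponential in $1/(\nu-2)$.

The effect is large at realistic sample sizes. Take $\nu_1=3$, $\nu=2.1$, $T=5{,}000$, $r=0.1$ and $R=200$. The bounds (22) below, with $\kappa_{2.1,1}\approx1.1227$, give $T\Pr(|U_2|>R)<0.08$ and $\mathbb E(U_2^2\mid|U_2|\le R)<7.8$, whereas $\sigma_2^2=21$. The right side of (11) exceeds $0.17$, while $v<0.075$. Every estimator thus has worst-case risk on $|\beta|\le0.1$ more than 2.2 times the information bound. This comparison concerns analytical information under iid sampling. It does not assess the HAC standard errors that CHT report in their application.

## 5 Conclusion

For CST models with $K\ge2$ and $2<\nu_*<4$, the second-order risk is determined by samples containing one observation of order $\sqrt T$. Fisher information overstates the value of that observation, and maximum likelihood uses it less well than the posterior mean. The first effect limits every estimator, while the second can be avoided.

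The results concern squared error loss and known subvector dimensions. They do not cover $\nu_*\ge4$ or $\nu_*\le2$, and we have not shown that (12) is attained.

## Appendix A. Proofs for information and the limiting experiment

The argument of $F$ in (2) is bounded. Direct differentiation gives the following facts, uniformly on compact sets of $(\alpha_k,\nu_k)$. A partial derivative of $\log f_k$ in $(u,\alpha_k,\nu_k)$ is $O\{(1+\|u\|)^{-i}\}$ if it includes $i\ge1$ differentiations in $u$. It is $O\{\log(2+\|u\|)\}$ if it includes none.

In particular, $g_k=\nabla_u\log f_k$ and $\nabla g_k$ are bounded and vanish at infinity. The matrix $J(U_k)=\mathbb Eg_kg_k'=-\mathbb E\nabla g_k$ is positive definite, because a probability density cannot be constant along every line in a given direction.

### A.1 Proof of Lemma 1

Write a tangent direction as $\dot\mu=\Xi a$, $\dot\Xi=\Xi M$, $\dot\alpha_k=b_k$ and $\dot\nu_k=c_k$. If it has zero information, its score vanishes identically:

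$$
-\operatorname{tr}M-\sum_kg_k(u_k)'\Big(a_k+\sum_lM_{kl}u_l\Big)+\sum_k(b_k'\partial_{\alpha_k}+c_k\partial_{\nu_k})\log f_k(u_k)=0 .
$$

Differentiating in $u_k$ and $u_l$, $k\ne l$, gives $\nabla g_k(u_k)M_{kl}+M_{lk}'\nabla g_l(u_l)=0$. Let $\|u_l\|\to\infty$ and take expectations in $u_k$. Then $J(U_k)M_{kl}=0$, so $M$ is block diagonal. The score is now a sum of independent mean-zero terms, each of which must vanish.

Fix one subvector, of dimension $d$, and drop its subscript. The function $\partial_\nu\log f$ is unbounded and the other terms are bounded, so $c=0$. Write $f=t+o$, where $t$ is the Student density and $o$ is odd. Multiplying the score by $f$ gives

$$
-\operatorname{div}\{f(u)(a+Mu)\}+b'\partial_\alpha o(u)=0 .
$$

The even part of this equation is $\operatorname{div}(tMu)+a'\nabla o=0$. Divide by $t$ and let $u\to\infty$ along a unit vector $s$. Since $\nabla o/t\to0$, we get $\operatorname{tr}M=(\nu+d)s'Ms$. Averaging over $s$ gives $\operatorname{tr}M=0$, and hence $M+M'=0$.

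The normalization makes $\Xi_{kk}M$ symmetric, so $\Xi_{kk}M+M\Xi_{kk}=0$. Because $\Xi_{kk}\succ0$, this forces $M=0$. It remains that $a'g=b'\partial_\alpha\log f$. If $b\neq0$, then along $u=rb$ with $r\to\infty$ the left side tends to zero and the right side has a positive limit. Thus $b=0$, and $J(U_k)\succ0$ gives $a=0$. $\square$

### A.2 Proof of Lemma 2

Write $f=f_{-l}$ and $g=g_{-l}$. Up to an additive term free of $k$,

$$
L_\infty(Z+k)=\log f(w-Bk)-\tfrac12k'\mathcal Ik .
$$

The exponential of the right side is proportional to the conditional density of $-Z$ given $w$. Hence $\widetilde h=Z-\mathbb E(Z\mid w)$. Integration by parts in $k$ gives $\mathbb E(Z\mid w)=\mathcal I^{-1}B'\,\mathbb E\{g(U_{-l})\mid w\}$. Differentiating $\bar f$ under the integral gives

$$
\mathbb E\{g(U_{-l})\mid w\}=\nabla\log\bar f(w). \tag{13}
$$

The first formula follows.

Since $g$ is bounded, $\log\bar f$ and $\phi$ are Lipschitz. The variable $w$ has a density, so $\phi$ is almost surely differentiable at $w$. At such a point, let $k$ be any maximizer. The function $\log f(\cdot-Bk)-\frac12k'\mathcal Ik$ touches $\phi$ from below at $w$, so $\nabla\phi(w)=g(w-Bk)$. The first-order condition then gives $k=-\mathcal I^{-1}B'\nabla\phi(w)$. Thus the maximizer is unique, and

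$$
\widehat h=\widetilde h+\mathcal I^{-1}B'\nabla\psi(w).
$$

The second formula follows because $\mathbb E(\widetilde h\mid w)=0$. $\square$

### A.3 Proof of Proposition 1

By (13), $J_l-\bar J_l(z)=\mathbb E\operatorname{var}\{g(U_{-l})\mid w\}$. Both integrands in (6) are therefore positive semidefinite, and both vanish on $\mathcal N$.

Let $h\notin\mathcal N$. For some $l\in\mathcal M$, the vector $y=B_l(z)h$ is nonzero for almost every $z$. Fix such a $z$ and write $B=B_l(z)$.

Suppose that $y'\{J_l-\bar J_l(z)\}y=0$. The conditional density of $Z$ given $w$ is positive, so $y'g(w-Bk)$ does not depend on $k$ for almost every $w$. Taking $k=rh$ and $r\to\infty$ shows that $y'g\equiv0$, which contradicts $J_l\succ0$. Hence $h'\Delta h>0$.

For $\Upsilon$, put $\Sigma=B\mathcal I^{-1}B'$, and use the subscript $s$ when $z$ is replaced by $sz$. For fixed $w$, Taylor expansion as $s\downarrow0$ gives

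$$
\log\bar f_s=\log f+\tfrac{s^2}2\{\operatorname{tr}(\Sigma\nabla g)+g'\Sigma g\}+o(s^2),\qquad
\phi_s=\log f+\tfrac{s^2}2g'\Sigma g+o(s^2).
$$

The second expansion uses that the maximizer is $O(s)$, since $g$ is bounded. Therefore

$$
2s^{-2}\psi_s(w)\to\chi(w):=\sum_{k\ne l}\operatorname{tr}\{\Sigma_{kk}\nabla g_k(w_k)\}.
$$

Suppose that $\chi(w+ry)=\chi(w)$ for all $w$ and $r$. Letting $r\to\infty$ gives $\sum_{k:y_k\ne0}\operatorname{tr}\{\Sigma_{kk}\nabla g_k(w_k)\}=0$ for all $w$. Integrating against $f$ gives $\sum_{k:y_k\ne0}\operatorname{tr}\{\Sigma_{kk}J(U_k)\}=0$. Thus $\Sigma_{kk}=0$ whenever $y_k\neq0$. This is impossible, because $y$ is a nonzero vector in the range of $\Sigma$.

Consequently, there are $w$ and $r$ with $\psi_s(w+ry)\ne\psi_s(w)$ for all small $s$. Since $\psi_s$ is Lipschitz, $y'\nabla\psi_s$ is nonzero on a set of positive measure. Hence $y'\Psi_l(sz)y>0$ for all small $s$. Integrating in polar coordinates and using $\lambda_l>0$ gives $h'\Upsilon h>0$.

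Finally, the off-diagonal blocks of $M=\Xi^{-1}\dot\Xi$ can be chosen freely. Indeed, setting $M_{kk}=-\Xi_{kk}^{-1}\sum_{j\ne k}\Xi_{kj}M_{jk}$ gives $\dot\Xi_{kk}=0$, which respects the normalization. So $\mathcal N$ has codimension $\sum_{l\in\mathcal M}n_l(n-n_l)$. $\square$

## Appendix B. Proofs for the second-order theory

It suffices to prove Theorem 1 along an arbitrary sequence of true values $\theta_T$ with $\|\theta_T-\theta_0\|\log T\to0$. Expectations are taken under $\theta_T$, and $T$ is large. Write $\varepsilon=\varepsilon_T$, $\nu=\nu_*$ and $b=T^{a-1/2}$, with $a$ from (3). Then $b^2=o(\varepsilon)$.

For $h\in\mathcal H_T=\sqrt T(\Theta-\theta_T)$, define

$$
x_t=\frac{1+\|Y_t\|}{\sqrt T},\qquad \ell_t(h)=\ell(Y_t;\theta_T+h/\sqrt T)-\ell(Y_t;\theta_T),
$$

$$
L(h)=\sum_{t=1}^T\ell_t(h)+\varpi_T(\theta_T+h/\sqrt T)-\varpi_T(\theta_T).
$$

We treat both estimators at once. For the posterior mean, let $\Pi$ be the probability measure on $\mathcal H_T$ with density proportional to $e^L$, and put $\tau=1$. For the MLE, take $\varpi_T=0$, let $\Pi$ be the point mass at $\sqrt T(\widehat\theta_T-\theta_T)$, and put $\tau=0$. Write $\Pi(\cdot)$ for integration over $h$. In both cases, the scaled estimation error is $m=\Pi(h)$.

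Fix $d_0>0$ such that the ball of radius $3d_0$ around $\theta_0$ lies in $\Theta$. Take it small enough that, on the closed $d_0$-neighborhood of $\Theta$, the coordinates are defined, $\Xi$ is nonsingular, and all tail indices exceed two.

### B.1 Preliminary bounds

**Lemma 3 (Likelihood bounds).** *There are constants $C,c_0>0$ such that, for $h,h^*\in\mathcal H_T$:*

1. $\|\nabla^j\ell_t(h)\|\le Cx_t^j$ *for* $j=1,\ldots,4$;
2. $|\ell_t(h)-\ell_t(h^*)|\le C\log(1+x_t\|h-h^*\|)$;
3. $T\,\mathbb E\ell_t(h)\le-4c_0\|h\|^2$.

*Proof.* All $\theta$-derivatives of $u=\Xi^{-1}(y-\mu)$ are $O(1+\|y\|)$. Part 1 follows from the chain rule and the facts at the start of Appendix A. It holds on the whole $d_0$-neighborhood of $\Theta$.

For part 2, take $\theta,\theta^*\in\Theta$, and put $d=\|\theta-\theta^*\|$ and $s=d(1+\|y\|)$. If $s\le d_0$, part 1 bounds the difference of the log densities by $Cs\le C'\log(1+s)$.

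If $s>d_0$, a bound $C\{1+\log(1+s)\}$ suffices. The logarithms of the determinant, the normalizing constants and the skewing factors are bounded. Since $\|u-u^*\|\le Cs$, the terms $\log(\nu_k+\|u_k\|^2)$ and $\log(\nu_k^*+\|u_k^*\|^2)$ differ by at most $C+2\log(1+Cs)$. The change in the exponent contributes at most

$$
Cd\log(1+s/d)\le Cd\{\log(1+s)+\log(1+1/d)\}\le C'\{1+\log(1+s)\}.
$$

For part 3, the functions $\mathbb E_\theta\ell(Y;\theta^*)$ and $\mathbb E_\theta\nabla^2\ell(Y;\theta^*)$ are jointly continuous by dominated convergence in the representation (1). Lemma 1 and Taylor's formula give the claim when $\theta^*$ is in a small ball around $\theta_0$. Outside that ball, identification and compactness bound the Kullback–Leibler divergence away from zero. $\square$

We have $\Pr(\|U_k\|>r)\le Cr^{-\nu_k(\theta_T)}$ and $T^{\nu_k(\theta_T)-\nu_k(\theta_0)}\to1$. Hence $T\Pr(x_1>s)\le C\varepsilon s^{-\nu}$ for $s\le1$. For $s\ge1$, the same bound holds with $\nu$ replaced by a fixed $\nu'>2$. Integration gives

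$$
T\,\mathbb Ex_1^2\le C,\qquad T\,\mathbb E(x_1^4;x_1\le s)\le C\varepsilon s^{4-\nu},\qquad T\,\mathbb E(x_1^2;x_1>s)\le C\varepsilon s^{2-\nu}\qquad(0<s\le1). \tag{14}
$$

**Lemma 4 (Localization).** *Put $\Gamma_T=1+\sup_{h\in\mathcal H_T}\{L(h)+c_0\|h\|^2\}+\sup_{\|h\|\le1}|L(h)|$. For every $q\ge2$,*

$$
\mathbb E(\Gamma_T^q\mid Y_1,Y_2)\le C_q\{1+\log(1+x_1+x_2)\}^{4q},\qquad \Pi(\|h\|^q)\le C_q\Gamma_T^{q/2}.
$$

*Proof.* Let $X(h)=\sum_{t\ge3}\{\ell_t(h)-\mathbb E\ell_t(h)\}$, and for $R\ge1$ let $X_R$ be the supremum of $|X(h)|$ over $h\in\mathcal H_T$ with $\|h\|\le R$. Each $\ell_t$ vanishes at zero and is $Cx_t$-Lipschitz. Symmetrization and Dudley's entropy bound on a $p$-dimensional ball give $\mathbb EX_R\le CR\,\mathbb E(\sum_tx_t^2)^{1/2}\le C'R$.

For independent Banach-space-valued variables $\xi_t$, the Hoffmann-Jørgensen inequality states that

$$
\Big\|\sum_t\xi_t\Big\|_{L^q}\le C_q\Big(\Big\|\sum_t\xi_t\Big\|_{L^1}+\big\|\max_t\|\xi_t\|\big\|_{L^q}\Big)
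$$

(Ledoux and Talagrand, 1991, Theorem 6.20). By Lemma 3 and $\log^q(1+s)\le C_qs^2$, the last term is here at most $C_q(R^2T\,\mathbb Ex_1^2)^{1/q}\le C_q'R$. Thus $\|X_R\|_{L^q}\le C_qR$. Summing over dyadic $R$ shows that $X^*=\sup_h|X(h)|/(1+\|h\|)^{3/2}$ has moments of all orders bounded in $T$.

By Lemma 3 and (3),

$$
L(h)\le-2c_0\|h\|^2+G(1+\|h\|)^{3/2},\qquad G=C\{1+X^*+\log(1+x_1+x_2)\}.
$$

Also $|L(h)|\le CG$ for $\|h\|\le1$, because the score has mean zero and so $T|\mathbb E\ell_t(h)|\le C$ there. Hence $\Gamma_T\le CG^4$. Since $X^*$ is independent of $(Y_1,Y_2)$, the first claim follows.

A maximizer of $L$ satisfies $L(h)\ge L(0)=0$, so $c_0\|h\|^2\le\Gamma_T$. The posterior density is at most $Ce^{2\Gamma_T-c_0\|h\|^2}$, which is at most $Ce^{-c_0\|h\|^2/2}$ where $c_0\|h\|^2\ge4\Gamma_T$. This gives the second claim. $\square$

For $\delta\in(0,1]$, let $\Lambda_\delta$ be the finite measure on pairs $(l,z)$, $l\in\mathcal M$, with density $\lambda_l(z)1\{\|\Xi E_lz\|>\delta\}$. Write $|\Lambda_\delta|$ for its mass, and put $\mathcal K_\delta=\int B_l(z)'J_lB_l(z)\,d\Lambda_\delta$.

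**Lemma 5 (One extreme observation).** *For fixed $\delta$, $T\Pr(x_1>\delta)=\varepsilon|\Lambda_\delta|+o(\varepsilon)$. Given $x_1>\delta$, the function $\ell_1$ converges in law, in $C^2$ on compact sets, to the last term of (5) with $(l,z)\sim\Lambda_\delta/|\Lambda_\delta|$. Moreover,*

$$
T\,\mathbb E\{\nabla\ell_1(0)\nabla\ell_1(0)';x_1>\delta\}\quad\text{and}\quad-T\,\mathbb E\{\nabla^2\ell_1(0);x_1>\delta\}
$$

*both equal $\varepsilon\mathcal K_\delta+o(\varepsilon)$.*

*Proof.* Partition $\{x_1>\delta\}$ according to the index $l$ of the subvector of largest norm. That norm is at least a constant times $\delta\sqrt T$. Indices $l\notin\mathcal M$ therefore contribute probability $o(\varepsilon/T)$.

For $l\in\mathcal M$, substitute $U_l=\sqrt Tz$ and $U_{-l}=u$. The joint density of $(z,u)$, multiplied by $T/\varepsilon$, converges to $\lambda_l(z)f_{-l}(u)$. It has an integrable majorant when $\|z\|$ is bounded away from zero. The indicator of the $l$th part of the partition converges almost everywhere to $1\{\|\Xi E_lz\|>\delta\}$.

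Fix $(z,u)$. The latent vector computed at $\theta_T+h/\sqrt T$ is $U-\Xi^{-1}\dot\Xi[h]E_lz+o(1)$, in $C^2$ on compact sets of $h$. Its $l$th subvector remains of order $\sqrt T$. By the derivative bounds of Appendix A, that subvector contributes $O(T^{-1/2}\log T)$ to $\ell_1$ and to its first two derivatives. The other subvectors give the stated limit, and dominated convergence proves the first two claims.

The tail bound with $\nu'>2$ makes $x_1^2$ uniformly integrable given $x_1>\delta$. The last claim follows from Lemma 3 and $J_l=\mathbb Eg_{-l}g_{-l}'=-\mathbb E\nabla g_{-l}$. $\square$

### B.2 Proof of Theorem 1

Fix $\delta\in(0,1]$ and let $N=\#\{t:x_t>\delta\}$. Constants denoted by $C$ do not depend on $\delta$, although the $o(\cdot)$ terms and the meaning of "large $T$" may. By Lemma 5,

$$
\Pr(N=0)=1-\varepsilon|\Lambda_\delta|+o(\varepsilon),\qquad \Pr(N=1)=\varepsilon|\Lambda_\delta|+o(\varepsilon),\qquad\Pr(N\ge2)\le C_\delta\varepsilon^2. \tag{15}
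$$

The proof has five steps. The first treats $N\ge1$, the next three treat $N=0$, and the last lets $\delta\downarrow0$.

#### Step 1: samples with extreme observations

By Lemma 4, every moment of $m$ is bounded. Hölder's inequality gives $\mathbb E(1+\|m\|^2;N\ge2)\le C\Pr(N\ge2)^{3/4}=o(\varepsilon)$.

On $\{N=1\}$, we may relabel the observations so that the first is the extreme one. The others are independent of it and are conditioned on an event whose probability tends to one. Since $\|Y\|$ has a bounded moment of order greater than two,

$$
\sum_{t\ge2}\nabla\ell_t(0)\Rightarrow N(0,\mathcal I),\qquad-\sum_{t\ge2}\nabla^2\ell_t(0)\xrightarrow{p}\mathcal I,\qquad\sum_{t\ge2}x_t^3\xrightarrow{p}0 .
$$

The prior term is $O(b\|h\|)$. With Lemma 5, this shows that $L$ converges in law to $L_\infty$, uniformly on compact sets.

Given $x_1>\delta$, all moments of $\log(1+x_1)$ are bounded. By Lemma 4, the same is true of $\Pi(\|h\|^2)$ given $N=1$. This controls the posterior tails and makes the maximizer tight. By continuous mapping and the uniqueness in Lemma 2, $m$ converges in law to $\widetilde h$ or $\widehat h$, and its moments converge. Therefore

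$$
\mathbb E(mm';N=1)=\varepsilon\int\Big[\mathcal I^{-1}-\mathcal I^{-1}B_l'\{\bar J_l-(1-\tau)\Psi_l\}B_l\,\mathcal I^{-1}\Big]d\Lambda_\delta+o(\varepsilon). \tag{16}
$$

#### Step 2: remainder bounds without extreme observations

Let $\mathbb E_0$ denote expectation given $N=0$. Under this law the observations are still iid. Define

$$
S=\sum_t\nabla\ell_t(0),\quad H=-\sum_t\nabla^2\ell_t(0),\quad A=\sum_t\nabla^3\ell_t(0),\quad Q=\sum_tx_t^2,\quad V=\sum_tx_t^4 .
$$

The score identities, (14) and Lemma 5 give $\|\mathbb E_0S\|\le C_\delta\varepsilon$ and

$$
\bar H:=\mathbb E_0H=\mathcal I(\theta_T)-\varepsilon\mathcal K_\delta+o(\varepsilon),\qquad
\operatorname{var}_0S=\mathcal I(\theta_T)-\varepsilon\mathcal K_\delta+o(\varepsilon). \tag{17}
$$

Put $e=\mathbb E_0S+T^{-1/2}\nabla\varpi_T(\theta_T)$, so that $\|e\|^2=o(\varepsilon)$. Let

$$
W=\Gamma_T+\|S\|+Q,\qquad \omega^2=\|H-\bar H\|^2+V+\|e\|^2+b^2+T^{-1}.
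$$

We use Rosenthal's inequality: for independent centered $\xi_t$ and $q\ge2$,

$$
\mathbb E\Big|\sum_t\xi_t\Big|^q\le C_q\Big\{\Big(\sum_t\mathbb E\xi_t^2\Big)^{q/2}+\sum_t\mathbb E|\xi_t|^q\Big\}.
$$

Since $x_t\le1$ on $\{N=0\}$, this inequality and Lemma 4 give $\mathbb E_0(W^q\mid Y_t,Y_{t'})\le C_q$ for all $t\ne t'$. We claim that, for every $q$,

$$
\mathbb E_0(\omega^2W^q)\le C_q\delta^{4-\nu}\varepsilon+o(\varepsilon). \tag{18}
$$

The three deterministic terms of $\omega^2$ are $o(\varepsilon)$. For $V$, condition the $t$th summand on $Y_t$ and apply (14).

For $H-\bar H$, put $s=\varepsilon^{1/4}$, and let $H^\circ$ be the centered sum of the terms $-\nabla^2\ell_t(0)1\{x_t\le s\}$. Fix $0<\eta<(4-\nu)/2$. Rosenthal's inequality and (14) give $\mathbb E_0\|H^\circ\|^{2+\eta}\le C\varepsilon s^{4-\nu}$. By Hölder's inequality,

$$
\mathbb E_0(\|H^\circ\|^2W^q)\le C_q(\varepsilon s^{4-\nu})^{2/(2+\eta)}=o(\varepsilon).
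$$

The remaining part satisfies

$$
\|H-\bar H-H^\circ\|^2\le CV+C\sum_{t\ne t'}x_t^2x_{t'}^2\,1\{x_t>s,\ x_{t'}>s\}+C(\varepsilon s^{2-\nu})^2 .
$$

Conditioning on $(Y_t,Y_{t'})$ shows that the last two terms contribute at most $C_q(\varepsilon s^{2-\nu})^2=C_q\varepsilon^{3-\nu/2}=o(\varepsilon)$. This proves (18).

#### Step 3: a common stochastic expansion

On $\{N=0\}$, write $O_*(r)$ for a quantity bounded by $CW^qr$ for some fixed $q$. We have $\omega\le CW$, and $\|A\|\le C(QV)^{1/2}=O_*(\omega)$.

Both estimators satisfy

$$
\Pi(\nabla L)=O_*(T^{-1}),\qquad\Pi\{\nabla L(h)\,h'\}=-\tau I_p+O_*(T^{-1}). \tag{19}
$$

For the MLE, $\nabla L$ vanishes at the maximizer unless its norm exceeds $d_0\sqrt T$. For the posterior, integrate by parts against a smooth cutoff with bounded gradient that equals one on $\|h\|\le d_0\sqrt T$ and vanishes on $\|h\|\ge2d_0\sqrt T$. Since $\|\nabla L\|\le CT$, the errors in both cases are at most

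$$
CT\,\Pi\big[(1+\|h\|)1\{\|h\|>d_0\sqrt T\}\big]\le C'T^{-1}\Pi\{(1+\|h\|)^5\}.
$$

Lemma 4 gives (19).

Put $Z_T=\bar H^{-1}(S-\mathbb E_0S)$, and let $A[\cdot]$ denote contraction of $A$ with a matrix. For all $h\in\mathcal H_T$,

$$
\nabla L(h)=\bar H(Z_T-h)+e-(H-\bar H)h+\tfrac12A[hh']+O(V\|h\|^3+b^2\|h\|). \tag{20}
$$

For $\|h\|\le d_0\sqrt T$, this is Taylor's formula. For larger $h$, we have $x_t\|h\|\ge d_0$, so $\nabla\ell_t(h)$ and each term of its Taylor polynomial are bounded by $Cx_t^4\|h\|^3$.

Inserting (20) into the two equations in (19) gives

$$
m=Z_T+O_*(\omega),\qquad\Pi(hh')=Z_TZ_T'+\tau\bar H^{-1}+O_*(\omega).
$$

Substituting these back into the first equation yields $m=Z_T+D_T+O_*(\omega^2)$, where

$$
D_T=\bar H^{-1}\Big\{e-(H-\bar H)Z_T+\tfrac12A[Z_TZ_T'+\tau\bar H^{-1}]\Big\}.
$$

Consequently, $mm'=Z_TZ_T'+Z_TD_T'+D_TZ_T'+O_*(\omega^2)$.

#### Step 4: the cross terms

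Give entries of $Z_T$, $H$ and $A$ the weights 1, 2 and 3. They are sums of iid terms. By Lemma 3 and Hölder's inequality, a joint cumulant of total weight $j$ is at most $CT\,\mathbb E_0x_1^j$ in absolute value.

Put $\rho=\delta^{4-\nu}\varepsilon$. By (14), this bound is at most $C$ for $j=2$ and $C\rho$ for $j\ge4$. By the Cauchy–Schwarz inequality, it is at most $C\rho^{1/2}$ for $j=3$.

Now expand $\mathbb E_0Z_TD_T'$ in cumulants, using $\mathbb E_0Z_T=0$. The term with $e$ vanishes. Moments of the types $Z_TZ_T(H-\bar H)$ and $Z_TA$ are cumulants of weight four. A moment of type $Z_TZ_TZ_TA$ is the sum of one cumulant of weight six, three products with weights $(4,2)$, and one product with weights $(3,3)$. Hence $\|\mathbb E_0Z_TD_T'\|\le C\rho$.

Finally, $\mathbb E_0Z_TZ_T'=\bar H^{-1}(\operatorname{var}_0S)\bar H^{-1}$. By (17) and (18),

$$
\big\|\mathbb E_0mm'-\mathcal I(\theta_T)^{-1}-\varepsilon\,\mathcal I^{-1}\mathcal K_\delta\mathcal I^{-1}\big\|\le C\rho+o(\varepsilon),\qquad
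\|\mathbb E_0m\|^2\le C\rho+o(\varepsilon). \tag{21}
$$

#### Step 5: removal of the truncation

Let $\mathcal R_T=\{\mathbb Emm'-\mathcal I(\theta_T)^{-1}\}/\varepsilon$ and

$$
\mathcal F_\delta=\mathcal I^{-1}\int B_l'\{J_l-\bar J_l+(1-\tau)\Psi_l\}B_l\,d\Lambda_\delta\ \mathcal I^{-1}.
$$

When (15), (16) and (21) are combined, the terms $\varepsilon|\Lambda_\delta|\mathcal I^{-1}$ cancel. This leaves

$$
\limsup_{T\to\infty}\|\mathcal R_T-\mathcal F_\delta\|\le C\delta^{4-\nu}.
$$

Since $\mathcal R_T$ does not depend on $\delta$, the matrices $\mathcal F_\delta$ are Cauchy as $\delta\downarrow0$. The matrices $J_l-\bar J_l$ and $\Psi_l$ are positive semidefinite, so the integrals in (6) are finite. It follows that $\mathcal R_T\to\mathcal I^{-1}\{\Delta+(1-\tau)\Upsilon\}\mathcal I^{-1}$, which proves (7) and (8).

By Step 1, $\|\mathbb E(m;N\ge1)\|\le C_\delta\varepsilon$. With (21), this gives $\limsup_T\|\mathbb Em\|^2/\varepsilon\le C\delta^{4-\nu}$ for every $\delta$. The bias statement follows. $\square$

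### B.3 Proof of Theorem 2

The upper bound is (7) with $\varpi_T=0$.

For the lower bound, choose $a<a'<1-\nu_*/4$, and let $\pi_T$ be the prior on $\Theta$ with

$$
\varpi_T(\theta)=-(1+T^{2a'}\|\theta-\theta_0\|^2)^{1/2}.
$$

These priors are diffuse. Their mass outside $\mathcal B_T=\{\|\theta-\theta_0\|\le T^{-a}\}$ is $o(T^{-q})$ for every $q$.

Projecting an estimator of $c'\theta$ onto the convex hull of $c'\Theta$ does not increase its risk. We may therefore assume that its scaled risk $\check R(\theta)=T\,\mathbb E_\theta\{c'(\check\theta_T-\theta)\}^2$ is at most $CT$. Let $\widetilde R$ be the scaled risk of the posterior mean under $\pi_T$. Bayes optimality gives

$$
\int_{\mathcal B_T}\check R\,d\pi_T\ \ge\ \int_\Theta\widetilde R\,d\pi_T-CT\,\pi_T(\mathcal B_T^c)\ \ge\ \int_{\mathcal B_T}\widetilde R\,d\pi_T-o(\varepsilon_T),
$$

uniformly over estimators. Subtract $\int_{\mathcal B_T}c'\mathcal I(\theta)^{-1}c\,d\pi_T$ from both sides and apply (7) on $\mathcal B_T$. The average excess risk over $\mathcal B_T$ is at least $\varepsilon_T\{c'\mathcal I^{-1}\Delta\mathcal I^{-1}c-o(1)\}$, and so is its supremum. $\square$

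## Appendix C. Proofs for the two-source model

### C.1 Proof of Proposition 2

Use $\beta$ as one coordinate of $\theta$, and write $\dot\Xi=\Xi M$. At (9), $\dot\beta=M_{12}$. The scores for $M_{12}$ and $M_{21}$ are $-g_1(U_1)U_2$ and $-g_2(U_2)U_1$. Their variances are $j_1\sigma_2^2$ and $j_2\sigma_1^2$, and their covariance is one.

The remaining scores are sums of functions of a single source. They are orthogonal to these two because $\mathbb EU_k=\mathbb Eg_k(U_k)=0$. Inverting the $2\times2$ block gives $v$.

Here $\mathcal M=\{2\}$, $B_2(z)h=z\dot\beta[h]$, and $\lambda_2(z)=\kappa_{\nu,1}|z|^{-\nu-1}$. The limit in Theorem 2 is therefore

$$
2\kappa_{\nu,1}v^2\int_0^\infty\{j_1-J(U_1+\sqrt v\,z\xi)\}\,z^{1-\nu}\,dz .
$$

The substitution $s=vz^2$ gives the equality in (10).

The inequality of Stam (1959) states that $J(X+X^*)^{-1}\ge J(X)^{-1}+J(X^*)^{-1}$ for independent $X$ and $X^*$. The integral in (10) is thus at least

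$$
\int_0^\infty\frac{j_1^2\,s^{1-\nu/2}}{1+j_1s}\,ds=\frac{\pi\,j_1^{\nu/2}}{\sin\{\pi(\nu-2)/2\}} .
$$

Using $vj_1\ge\sigma_2^{-2}=(\nu-2)/\nu$ completes the proof. $\square$

### C.2 Proof of Theorem 3

In (9), $Y_{2t}=U_{2t}$ and $Y_{1t}=\beta U_{2t}+U_{1t}$. The law of the $Y_{2t}$ does not involve $\beta$. Given these variables, the sample has information $j_1\sum_tU_{2t}^2$ about $\beta$.

The prior density $r^{-1}\cos^2\{\pi\beta/(2r)\}$ vanishes at the endpoints of $[-r,r]$ and has information $\pi^2/r^2$. The van Trees inequality bounds the Bayes risk below by the reciprocal of the sum of these two informations (Gill and Levit, 1995). Applying it conditionally gives

$$
\sup_{|\beta|\le r}\mathbb E_\beta(\check\beta-\beta)^2\ \ge\ \mathbb E\,\frac1{j_1\sum_tU_{2t}^2+\pi^2/r^2}.
$$

Restrict the expectation to $\{\max_t|U_{2t}|\le R\}$, which has probability at least $1-T\Pr(|U_2|>R)$. Jensen's inequality, conditional on that event, gives (11).

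The density of $U_2$ is $\kappa_{\nu,1}(\nu+u^2)^{-(\nu+1)/2}$. Hence

$$
\Pr(|U_2|>R)\le\frac{2\kappa_{\nu,1}}{\nu}R^{-\nu},\qquad
\mathbb E(U_2^2;|U_2|>R)\ge\frac{2\kappa_{\nu,1}R^{2-\nu}}{\nu-2}\Big(1+\frac{\nu}{R^2}\Big)^{-(\nu+1)/2}. \tag{22}
$$

Take $R=\sqrt T\log T$ and $r=T^{-1/2}$. Then $T\Pr(|U_2|>R)\to0$, $R^{2-\nu}\to e^{-\gamma/2}$, and $\kappa_{\nu,1}\to1$. It follows that

$$
\mathbb E(U_2^2\mid|U_2|\le R)\le\sigma_2^2\{1-e^{-\gamma/2}+o(1)\}.
$$

Since $\sigma_2^2\to\infty$ and $vj_1\sigma_2^2\to1$, inequality (11) gives (12). $\square$
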